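\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\BMO}{\mathrm{BMO}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Approximation of Critical Smoothness Classes by Deep Rectifier Networks:
Hardy Spaces and Continuous Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

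\begin{abstract}
We study deep ReLU and RePU networks with $n$ nonzero weights on Besov balls with smoothness $\alpha$, integrability $\tau$ and fine index $q$ on the critical line $1/\tau=\alpha/d+1/p$. The error is measured in the Hardy space $H_p(\R^d)$, $0<p<\infty$, in $\BMO$, or in $L^p(\Omega)$, $0<p\le\infty$. We show that its exact order is $n^{-\gamma}$, where $\gamma=1/\max\{\tau,q\}-1/p$. Although the balls are not compact, this order is attained on a single architecture of bounded depth, with weights that depend continuously on the target. In $H_p$, one continuous rule with $O(N)$ weights matches best $N$-term wavelet approximation for every element of the space, up to an exponentially small term. In particular, the embedding theorem of Ali and Nouy extends to Hardy spaces on $\R^d$, a case they left open.
\end{abstract}

\section{Introduction}\label{sec:intro}
Besov spaces are a standard test for nonlinear approximation tools. The hardest ones lie on the critical embedding line. Their unit balls contain functions that concentrate at arbitrary points and at arbitrarily fine scales, so no truncation to a fixed finite-dimensional space is possible. This paper asks how well rectifier networks approximate such functions, in which norms, and whether the weights can be chosen continuously.

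\subsection*{Contribution}
Ali and Nouy \cite[Theorem 4.3]{AN} treated $B^\alpha_q(L^\tau(\Omega))$ up to and including the critical line, for $q\le\tau$ and with the error in $L^p$, $p>1$. They obtained the rate $\alpha/d$ for RePU networks of degree $r\ge2$ and every smaller rate for ReLU networks. Their work leaves two questions.

The first concerns $0<p\le1$, where the natural space for wavelet approximation is $H_p$. In \cite[Remark 4.4]{AN} this case is settled only for $d=1$ and $\alpha<2$, where ReLU networks reproduce the wavelets exactly. In general a ReLU network only approximates a wavelet, and the approximant need not have the vanishing moments required in $H_p$.

The second concerns continuity. Optimality in \cite{AN} is understood through the widths of DeVore, Howard and Micchelli \cite{DHM}, which constrain methods with a continuous choice of parameters. The networks in \cite{AN}, however, are built from a best $N$-term expansion, which depends discontinuously on the target.

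Later work shows that this distinction matters. Strictly above the critical line, Siegel \cite{Siegel} obtained the rate $2\alpha/d$ on the cube for $p,\tau,q\ge1$, with necessarily discontinuous weights. Yang \cite{Yang} extended this to general widths and depths, and Nagler \cite{Nagler} found the sharp logarithmic factor for H\"older balls and bounded weights. None of these papers covers the critical line. With continuous weights, the rate $\alpha/d$ is known for H\"older balls \cite{Yar}, \cite[Theorem 3.1]{YZ}, where a uniform grid suffices. Continuous adaptive methods are known for univariate free-knot splines \cite{DHM} and, through soft thresholding, for compact Besov balls \cite{DKLT,DT}. The latter methods do not produce network weights.

We answer both questions on the critical line, for every dimension, smoothness order and degree $r\ge1$. We also allow $q>\tau$, incur no loss for ReLU networks, and give a matching lower bound for arbitrary networks. Thus continuity, which halves the rate above the line, costs only a constant factor on it.

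The proof has three main steps. First, we store a continuously varying $N$-term sum in $2N$ fixed subnetworks. Second, we introduce continuously varying local coordinates in which polynomial pieces of all scales share one multiplication network, and we restore their moments. Third, for $p=\infty$, we construct an adaptive partition that changes in a controlled way with the target.

\subsection*{Outline}
Sections \ref{sec:nn} and \ref{sec:app} fix the framework, and Section \ref{sec:main} states the main result. Section \ref{sec:prelim} contains the tools on networks, and Section \ref{sec:wav} those on function spaces. The main result is proved in Section \ref{sec:opt}, which ends with the embeddings into approximation classes.

\subsection*{Notation and Terminology}
The constants in $\lesssim$ and $\sim$ may depend on $d,r,\alpha,\tau,p,q$, the domain, the wavelets and the polynomial degree. We write $|x|$ for the maximum norm of $x\in\R^d$ and $\PP$ for the polynomials of total degree less than a fixed $m$.

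A dyadic cube of level $j\in\Z$ is a set $Q=x_Q+\ell_Q[0,1)^d$ with $\ell_Q=2^{-j}$ and $x_Q\in\ell_Q\Z^d$. Its parent is $\hat Q$, and $kQ$ is the closed concentric cube of side $k\ell_Q$. We put
\[
y_Q(x):=(x-x_Q)/\ell_Q,\qquad \|P\|_Q:=\sup\nolimits_Q|P|.
\]
For numbers indexed by cubes, $\ell^q(\ell^\tau)$ denotes the $\ell^\tau$ quasi-norm within each level followed by the $\ell^q$ quasi-norm over the levels.

The real Hardy space $H_p(\R^d)$ carries its maximal function quasi-norm and equals $L^p(\R^d)$ for $1<p<\infty$. The space $\BMO$ is taken modulo constants and corresponds to $p=\infty$. Each of our error spaces has the metric $\|f-g\|^{\min\{1,p\}}$.

A nonempty open set $\Omega\subset\R^d$ is \emph{thick} if $\{y\in\Omega:|y-x|<t\}$ has measure $\gtrsim t^d$ for all $x\in\Omega$ and $0<t\le1$. Examples are $\R^d$, Lipschitz domains and connected $(\eps,\delta)$-domains, bounded or not.

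\subsection{Neural Networks}\label{sec:nn}
We use the layered feed-forward networks of \cite{GKNV,AN}. Each hidden neuron applies either the identity or $\rho_r(t):=\max\{0,t\}^r$ to an affine function of the previous layer, and the output is affine. The case $r=1$ is the ReLU. Let $\Sigma^r_n$ be the set of functions $\R^d\to\R$ realized with at most $n$ nonzero connection weights. Depth, biases and the magnitude of the weights are unrestricted.

An \emph{architecture} specifies the layers, the activation of each neuron and the permitted connections. Its \emph{size} is its number of parameters, counting both connection weights and biases.

\begin{definition}[Continuous Networks]
Let $Z$ be a metric space. A \emph{continuous network} of size $n$ and depth $L$ on $Z$ is a family $(h_z)_{z\in Z}$ of functions realized on one architecture, of size at most $n$ and depth at most $L$, by a parameter vector $\theta(z)$ that is continuous in $z$.
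\end{definition}

\subsection{Approximation Classes}\label{sec:app}
Put $E(f,\Sigma^r_n)_X:=\inf\{\|f-h\|_X:h\in\Sigma_n^r\cap X\}$. The class $A^\beta_{\bar q}(X,\Sigma^r)$ consists of the $f\in X$ for which
\[
\|f\|_X+\big\|\big(n^{\beta-1/\bar q}E(f,\Sigma_n^r)_X\big)_{n\ge1}\big\|_{\ell^{\bar q}}
\]
is finite. For $\mc U\subset X$ we compare
\[
E_n^r(\mc U)_X:=\sup_{f\in\mc U}E(f,\Sigma^r_n)_X
\qquad\text{and}\qquad
\delta^r_n(\mc U)_X:=\inf_{(h_f)}\sup_{f\in\mc U}\|f-h_f\|_X .
\]
The infimum runs over the continuous networks of degree $r$ and size $n$ on $\mc U$, where $\mc U$ has the metric of $X$. Clearly $E_n^r\le\delta_n^r$.

\subsection{Main Result}\label{sec:main}
Throughout, $\alpha>0$, $0<q<p\le\infty$ and
\begin{equation}\label{eq:par}
\frac1\tau=\frac\alpha d+\frac1p,\qquad s:=\max\{\tau,q\},\qquad\gamma:=\frac1s-\frac1p>0 .
\end{equation}
Thus $\gamma=\alpha/d$ if $q\le\tau$. We consider two settings.
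\begin{itemize}
\item[(H)] $X=H_p(\R^d)$ if $p<\infty$, and $X=\BMO(\R^d)$ if $p=\infty$. The smoothness space $B$ is the homogeneous Besov space $\dot B^\alpha_{\tau,q}(\R^d)$, viewed as a subspace of $X$. Its quasi-norm is that of $B^\alpha_q(H_\tau)$ in \cite{AN}.
\item[(L)] $X=L^p(\Omega)$ and $B=B^\alpha_q(L^\tau(\Omega))$, where $\Omega$ is thick. If $p=\infty$, we assume $q\le1$.
\end{itemize}
In (H), $\sigma_N(f)_X$ is the error of best $N$-term approximation by the spline wavelets of Section \ref{sec:wavelets}.

\begin{theorem}[Main Result]\label{thm:main}
Let $r\in\N$.
\begin{enumerate}
\item In both settings, the unit ball $\mc U$ of $B$ satisfies
\[
E^r_n(\mc U)_X\sim\delta_n^r(\mc U)_X\sim n^{-\gamma},\qquad n\in\N .
\]
The upper bound is attained by continuous networks whose depth is bounded independently of $n$.
\item Let $X=H_p(\R^d)$, $0<p<\infty$. For each $N\in\N$ there is a continuous network $(h_f)$ of size $\lesssim N$ on the whole space $X$ such that
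\[
\|f-h_f\|_X\lesssim\sigma_N(f)_X+2^{-N}(1+\|f\|_X),\qquad f\in X .
\]
\end{enumerate}
\end{theorem}

The restrictions on $q$ are necessary, see Remark \ref{rem:sharp}. The resulting embeddings are stated in Theorem \ref{thm:emb}, and Table \ref{tab} compares the result with earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Error & Smoothness class & ReLU rate & Continuous & Reference\\
\midrule
$L^\infty$ & H\"older & $\alpha/d$ & yes & \cite{YZ}\\
$L^p$, $p\ge1$ & above the line & $2\alpha/d$ & no & \cite{Siegel,Yang}\\
$L^p$, $p>1$ & critical, $q\le\tau$ & any rate $<\alpha/d$ & no & \cite{AN}\\
$H_p(\R)$, $p\le1$ & critical, $q\le\tau$, $\alpha<2$ & $\alpha$ & no & \cite{AN}\\
$H_p(\R^d)$, $\BMO$ & critical, setting (H) & $\gamma$, exact & yes & this work\\
$L^p(\Omega)$, $0<p\le\infty$ & critical, setting (L) & $\gamma$, exact & yes & this work\\
\bottomrule
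\end{tabular}
\caption{Rates in terms of the number of weights. The fourth column records whether the construction selects the weights continuously.}\label{tab}
\end{table}

\section{Preliminaries on Rectifier Network Approximation}\label{sec:prelim}
We use the usual calculus of networks \cite{GKNV}. Compositions, tuples and linear combinations with continuous coefficients of continuous networks are again continuous networks. Sizes add up to a constant factor, once shorter networks have been padded with identity neurons. Absolute values, and minima, maxima and medians of a fixed number of inputs, are ReLU networks of fixed size.

\begin{lemma}[Choice of Small Parameters]\label{lem:small}
If $\varphi:Z\to(0,\infty)$ is locally bounded away from zero, there is a continuous function $\delta$ with $0<\delta\le\varphi$.
\end{lemma}
\begin{proof}
The function $\delta(z):=\inf_{z'}(\varphi(z')+\dist(z,z'))$ is $1$-Lipschitz, positive and at most $\varphi$.
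\end{proof}

Consequently, a requirement that holds for all sufficiently small $\delta$, locally uniformly in $z$, can be met by a continuous $\delta(z)>0$.

The next lemma is a variant of sawtooth multiplication \cite{Yar,PV}. We need its error to be relative to $|a|$ and its size to be independent of the range of $a$.

\begin{lemma}[Multiplication]\label{lem:mult}
Let $b\ge2$ be even and $K\in\N$. There is a continuous ReLU network $(\Pi_M)_{M>0}$ of size $\lesssim bK$ and depth $\lesssim K$ such that, for $|a|\le M$,
\[
|\Pi_M(a,y)|\le|a|\quad(y\in\R),\qquad|\Pi_M(a,y)-ay|\le2b^{-K}|a|\quad(|y|\le1).
\]
\end{lemma}
\begin{proof}
Let $t_i:=-1+2i/b$ for $0\le i\le b$. Let $T$ be the piecewise linear interpolant of $T(t_i)=(-1)^i$, extended by constants. For $|y|\le1$,
\begin{equation}\label{eq:saw}
y=\frac1b\sum_{i=1}^{b-1}\sgn(y-t_i)\big(1-(-1)^iT(y)\big).
\end{equation}
Indeed, on $(t_k,t_{k+1})$ the sum $b^{-1}\sum_i\sgn(y-t_i)$ is the midpoint $\mu$ of the interval, while $\sum_i(-1)^{i-1}\sgn(y-t_i)=(-1)^{k+1}$ and $T(y)=(-1)^{k+1}b(y-\mu)$. Both sides of \eqref{eq:saw} are continuous.

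Put $\Lambda:=b^KM$ and, for $1\le i<b$,
\[
S_i:=\tfrac12\big(|a+\Lambda(y-t_i)|-|a-\Lambda(y-t_i)|\big)
=\sgn(a)\sgn(y-t_i)\min\{|a|,\Lambda|y-t_i|\}.
\]
One step of the network, of size $\lesssim b$ and bounded depth, computes
\[
o:=\frac1b\sum_iS_i,\qquad a':=\frac1b\sum_i(-1)^{i-1}S_i,\qquad y':=T(y).
\]
We have $S_i=a\sgn(y-t_i)$ unless $|y-t_i|<1/b$, which happens for at most one $i$. As this one $S_i$ ranges over $[-|a|,|a|]$, the number $ba'$ stays between $-|a|$ and $|a|$. Hence $|a'|\le|a|/b$ and $|o|\le(1-1/b)|a|$ for every real $y$. For $|y|\le1$, \eqref{eq:saw} and the bound $|1-(-1)^iT(y)|\le b|y-t_i|$ give
\[
|ay-o-a'y'|\le\max_{t\ge0}t(|a|-\Lambda t)_+=\frac{a^2}{4\Lambda}.
\]
Perform $K$ steps and let $\Pi_M$ be the sum of the $K$ values of $o$. Summing geometric series, we obtain $|\Pi_M|\le|a|$, and for $|y|\le1$ an error of at most $b^{-K}|a|+a^2/(3\Lambda)\le2b^{-K}|a|$.
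\end{proof}

Finite differences are the standard way to pass to higher degrees. We also need to preserve zeros.

\begin{lemma}[From ReLU to RePU]\label{lem:repu}
Let $(h_z)$ be a continuous ReLU network and let $\eps:Z\to(0,\infty)$ be continuous. For each $r$ there is a continuous network $(\tilde h_z)$ of degree $r$, of comparable size and depth, such that $|h_z-\tilde h_z|\le\eps(z)$ on $\R^d$ and $\tilde h_z=0$ wherever $h_z=0$.
\end{lemma}
\begin{proof}
Let $r\ge2$. For $w>0$ the function
\[
\rho^w(t):=\frac1{r!\,w^{r-1}}\sum_{k=0}^{r-1}(-1)^k\binom{r-1}k\rho_r(t-kw)
=\int_{[0,1]^{r-1}}\rho_1\Big(t-w\sum_i\xi_i\Big)\,d\xi
\]
vanishes for $t\le0$ and satisfies $|\rho^w-\rho_1|\le rw$. Replace each $\rho_1$ by $\rho^w$. Since $\rho_1$ is $1$-Lipschitz, induction over the layers shows that the output changes by at most $wL(z)$ on $\R^d$, with $L$ continuous. Put $w:=\eps/(3L+3r)$ and compose the output with $t\mapsto\rho^w(t-\eps/3)-\rho^w(-t-\eps/3)$. This map vanishes on $[-\eps/3,\eps/3]$ and is within $2\eps/3$ of the identity.
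\end{proof}

\begin{lemma}[Sign Patterns]\label{lem:sign}
Fix $T\ge1$ tests of the form $h(x)-h(x')>t$. As $h$ ranges over $\Sigma^r_n$, the vector of outcomes takes at most $C_nT^{2n}$ values, where $C_n$ depends only on $n,r,d$.
\end{lemma}
\begin{proof}
Delete the neurons that lie on no path from an input to the output, absorbing constants into biases. This leaves finitely many architectures, each with at most $2n$ parameters. On each of them, a test is a Boolean combination of polynomial inequalities in the parameters, whose number and degrees are bounded in terms of $n$ and $r$. By Warren's theorem \cite{Warren,GJ}, $k$ polynomials of degree at most $D$ in $l$ variables have at most $C(l,D)k^l$ sign vectors in $\{-1,0,1\}^k$.
\end{proof}

\section{Besov Spaces and Wavelet Systems}\label{sec:wav}
We need two expansions whose coefficients depend continuously on the target: local polynomials in (L) and wavelets in (H). Both are estimated with the following classical lemma, cf.\ \cite{Tem}.

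\begin{lemma}[Sums over Cubes]\label{lem:cubes}
Let $0<s<p<\infty$, and let $(Q_\lambda)$ be a family of dyadic cubes in which no cube occurs more than $2^d$ times.
\begin{enumerate}
\item For finite $\Gamma$ and $u\in\{1,2\}$, we have $\big\|\big(\sum_{\lambda\in\Gamma}|Q_\lambda|^{-u/p}\one_{Q_\lambda}\big)^{1/u}\big\|_{L^p}\sim(\#\Gamma)^{1/p}$.
\item If $\|c\|_{\ell^s}\lesssim1$ and $t>0$, then $\big\|\sum_\lambda\min\{|c_\lambda|,t\}|Q_\lambda|^{-1/p}\one_{Q_\lambda}\big\|_{L^p}\lesssim t^{1-s/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
At each point, the $p$-th power of the function in (i) and the function $\sum_\Gamma|Q_\lambda|^{-1}\one_{Q_\lambda}$ are both comparable to the inverse volume of the smallest cube of $\Gamma$ containing the point. Integration gives (i). For (ii), use
\[
\min\{|c_\lambda|,t\}\le\sum_{k\ge1}2^{1-k}t\,\one_{\{|c_\lambda|>2^{-k}t\}}.
\]
By (i), the $k$-th term contributes $\lesssim(2^{-k}t)^{1-s/p}$. These bounds decay geometrically.
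\end{proof}

\subsection{Besov Spaces}
Let $m:=\lfloor\alpha\rfloor+1$ and let $\omega_m$ be the modulus of smoothness of order $m$. On $\R^d$ we use
\[
\|F\|_{B^\alpha_q(L^\tau)}:=\|F\|_{L^\tau}+\big\|\big(2^{j\alpha}\omega_m(F,2^{-j})_\tau\big)_{j\ge0}\big\|_{\ell^q}.
\]
The space $B^\alpha_q(L^\tau(\Omega))$ consists of the restrictions to $\Omega$, with the quotient quasi-norm. On the domains of \cite{AN} this agrees with the intrinsic definition, by the extension theorem used there \cite{DS}. We rely on three classical facts.

\begin{theorem}[\cite{BG,DP,DS,ST}]\label{thm:classical}
Let $0<\tau<\infty$.
\begin{enumerate}
\item If $Y\subset5Q$ is measurable and $|Y|\gtrsim|Q|$, then $\|P\|_{5Q}\lesssim|Q|^{-1/\tau}\|P\|_{L^\tau(Y)}$ for $P\in\PP$.
\item The sum of $\inf_{P\in\PP}\|F-P\|^\tau_{L^\tau(5Q)}$ over the cubes of level $j$ is $\lesssim\omega_m(F,2^{-j})^\tau_\tau$.
\item If $q\le1$, then $B^{d/\tau}_q(L^\tau(\R^d))$ embeds into the continuous functions vanishing at infinity. If $q>1$, it contains functions that are not locally bounded.
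\end{enumerate}
\end{theorem}

Call a dyadic cube \emph{admissible} if its level is nonnegative and $3Q$ meets $\Omega$. By thickness, $Q^*:=5Q\cap\Omega$ then has measure $\gtrsim|Q|$. The parent of an admissible cube of positive level is admissible.

\begin{lemma}[Local Polynomials]\label{lem:local}
In setting (L) there are continuous maps $\pi_Q:X\to\PP$, for admissible $Q$, such that
\begin{equation}\label{eq:stab}
\|\pi_Q(f)-P\|_Q\lesssim|Q|^{-1/p}\|f-P\|_{L^p(Q^*)},\qquad P\in\PP,
\end{equation}
and the following holds. For admissible $Q$ put $D_Q:=\pi_Q$ on level $0$ and $D_Q:=\pi_Q-\pi_{\hat Q}$ on positive levels. For all other cubes put $D_Q:=0$. Let $c_Q:=|Q|^{1/p}\|D_Q\|_Q$. Then $B\hookrightarrow X$, and every $f\in B$ satisfies
\begin{equation}\label{eq:exp}
f=\sum_QD_Q\one_Q\quad\text{a.e.\ in }\Omega,\qquad\|c\|_{\ell^s}\le\|c\|_{\ell^q(\ell^\tau)}\lesssim\|f\|_B .
\end{equation}
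\end{lemma}
\begin{proof}
For $f\in L^\tau(Q^*)$ let $e_Q:=\min_{P\in\PP}\|f-P\|_{L^\tau(Q^*)}$, attained at $P_0$. If $e_Q=0$, put $\pi_Q:=P_0$. Otherwise let $\pi_Q$ be the barycenter of $\PP$ with respect to the density $(2e_Q-\|f-P\|_{L^\tau(Q^*)})_+$. By Theorem \ref{thm:classical}(i), the density is supported in a convex set of the form $\|P-P_0\|_{5Q}\le C|Q|^{-1/\tau}e_Q$. Hence
\begin{equation}\label{eq:near}
\|f-\pi_Q\|_{L^\tau(Q^*)}\lesssim e_Q .
\end{equation}
Continuity on $L^\tau(Q^*)$ follows from dominated convergence where $e_Q>0$, and from \eqref{eq:near} where $e_Q=0$. Since $\tau<p$, H\"older's inequality gives continuity on $X$. Together with \eqref{eq:near} and Theorem \ref{thm:classical}(i), it also gives \eqref{eq:stab}.

In the same way, $c_Q\lesssim2^{j\alpha}e_{\hat Q}$ on level $j\ge1$, and $c_Q\lesssim\|f\|_{L^\tau(Q^*)}$ on level $0$. Theorem \ref{thm:classical}(ii), applied to an extension of $f$, yields the bound in \eqref{eq:exp}. It also shows that the partial sum up to level $j$ is within $C2^{-j\alpha}\|f\|_B$ of $f$ in $L^\tau(\Omega)$, so the series converges almost everywhere. Finally, $B\hookrightarrow X$ follows from Lemma \ref{lem:cubes}(ii) if $p<\infty$, and from Theorem \ref{thm:classical}(iii) if $p=\infty$.
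\end{proof}

\subsection{Wavelets}\label{sec:wavelets}
In setting (H), fix tensor product biorthogonal spline wavelets from \cite{CDF}, such that the primal and dual wavelets have sufficiently many derivatives and vanishing moments. Write
\[
\psi_\lambda:=|Q_\lambda|^{-1/p}\,\psi^e\circ y_{Q_\lambda},\qquad\lambda=(e,Q_\lambda),
\]
where $e$ takes $2^d-1$ values and $Q_\lambda$ runs over all dyadic cubes. A wavelet of level $j$ is Lipschitz, is a polynomial of bounded degree on each cube of level $j+1$, and vanishes on all but boundedly many of these cubes. Let $c_\lambda(f)$ be the dual functionals, and put
\[
\|c\|_*:=\Big\|\Big(\sum_\lambda|c_\lambda|^2|Q_\lambda|^{-2/p}\one_{Q_\lambda}\Big)^{1/2}\Big\|_{L^p}
\quad\text{or}\quad
\|c\|_*:=\sup_{R\text{ dyadic}}\Big(\frac1{|R|}\sum_{Q_\lambda\subset R}|c_\lambda|^2|Q_\lambda|\Big)^{1/2}
\]
for $p<\infty$ and $p=\infty$, respectively.

\begin{theorem}[Characterization \cite{FJ,Kyr}]\label{thm:char}
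In setting (H), $\|f\|_X\sim\|c(f)\|_*$ and $\|f\|_B\sim\|c(f)\|_{\ell^q(\ell^\tau)}$.
\end{theorem}

In particular $\sup_\lambda|c_\lambda(f)|\lesssim\|f\|_X$ and $\|c(f)\|_{\ell^s}\lesssim\|f\|_B$. For $p<\infty$, Lemma \ref{lem:cubes}(ii) with $t\sim N^{-1/s}$ gives the known estimate (cf.\ \cite{HS})
\begin{equation}\label{eq:jackson}
\sigma_N(f)_X\lesssim N^{-\gamma}\|f\|_B .
\end{equation}

\begin{theorem}[Atoms \cite{Gra}]\label{thm:atom}
Let $0<p\le1$. If $a\in L^2$ is supported in a cube $Q$ and its moments of order at most $\lfloor d(1/p-1)\rfloor$ vanish, then $\|a\|_{H_p}\lesssim|Q|^{1/p-1/2}\|a\|_{L^2}$.
\end{theorem}

\section{Optimal Rectifier Approximation with Continuous Weights}\label{sec:opt}
We first show how a sparse sum that varies continuously can be turned into a continuous network. We then construct such sums for Besov functions and prove the lower bound. The link between the first two parts is the following notion.

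\begin{definition}[Local Sparsity]
A countable family $(v_\lambda)$ of scalar- or vector-valued maps on a metric space $Z$ is \emph{locally $N$-sparse} if every point has a neighborhood on which all but at most $N$ of the maps vanish identically.
\end{definition}

\begin{lemma}[Cutoffs]\label{lem:cut}
Let $(v_\lambda)$ be locally $N$-sparse, but not necessarily continuous. There is a locally $N$-sparse family of continuous functions $u_\lambda:Z\to[0,1]$ with $u_\lambda=1$ wherever $v_\lambda\ne0$.
\end{lemma}
\begin{proof}
Let $F_\lambda:=\{v_\lambda\neq0\}$. Let $\varrho(z)$ be the supremum of the radii $t\le1$ for which the open ball of radius $t$ about $z$ meets at most $N$ of these sets. Then $\varrho$ is positive and $1$-Lipschitz. Put
\[
u_\lambda(z):=\big(1-4\dist(z,F_\lambda)/\varrho(z)\big)_+,
\]
with $u_\lambda:=0$ if $F_\lambda$ is empty. If $\dist(z,z')<\varrho(z)/4$ and $u_\lambda(z')>0$, then $\dist(z,F_\lambda)<\frac9{16}\varrho(z)$. This holds for at most $N$ indices.
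\end{proof}

We call $(u_\lambda)$ \emph{cutoffs} for $(v_\lambda)$. They allow us to assign the active terms of a sum to a fixed set of subnetworks. A subnetwork changes its assignment only while its output weight is zero.

\begin{lemma}[Sparse Sums]\label{lem:slots}
Let $(v_\lambda)$ be a locally $N$-sparse family of continuous real functions. For each $\lambda$, let $(h_{\lambda,z})_z$ be a continuous network, all on the same architecture. Then $\sum_\lambda v_\lambda(z)h_{\lambda,z}$ is a continuous network formed by a linear combination of $2N$ copies of that architecture.
\end{lemma}
\begin{proof}
Index the family by $\N$. Let $\theta_\lambda(z)$ be the parameters of $h_{\lambda,z}$, and let $(u_\lambda)$ be cutoffs for $(v_\lambda)$. Put $\xi_0:=0$ and $\xi_\lambda:=2\sum_{\mu\le\lambda}u_\mu$. The intervals $(\xi_{\lambda-1},\xi_\lambda)$ are disjoint subsets of $(0,2N)$. For $1\le i\le2N$ define
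\[
e_{i\lambda}:=\big(\min\{i-\xi_{\lambda-1},\,\xi_\lambda-i\}\big)_+ .
\]
For given $i$ and $z$, at most one $e_{i\lambda}(z)$ is positive. With $\varphi(e):=\min\{1,(3e-1)_+\}$, give the $i$-th copy the parameters and the output weight
\[
\sum_\lambda\min\{1,3e_{i\lambda}\}\,\theta_\lambda
\qquad\text{and}\qquad
\sum_\lambda\varphi(e_{i\lambda})\,v_\lambda .
\]
All these sums are locally finite, hence continuous.

If $\varphi(e_{i\lambda})>0$, then $e_{i\lambda}>1/3$ and the $i$-th copy realizes $h_{\lambda,z}$. If $v_\lambda\ne0$, then $(\xi_{\lambda-1},\xi_\lambda)$ has length $2$. It contains either one integer, with $e_{i\lambda}=1$, or two integers, whose values $e_{i\lambda}$ add up to $1$. Since $\varphi(e)+\varphi(1-e)=1$ on $[0,1]$, in both cases $\sum_i\varphi(e_{i\lambda})=1$.
\end{proof}

The next lemma is the core of the construction. Evaluating one polynomial after its coefficients have been looked up is an idea from \cite{YZ}, where the grid is uniform. Here the cubes are nested, their levels are unbounded, and they appear and disappear with $z$. The use of a median of shifted copies is due to \cite{Lu}, and a version with $O(d)$ copies appears in \cite{Nagler}.

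\begin{lemma}[Piecewise Polynomial Complexity]\label{lem:pp}
Let $P_Q:Z\to\PP$, indexed by all dyadic cubes, be continuous and locally $N$-sparse. Let $0<p\le\infty$, let $b\ge2$ be even, let $K,r\in\N$, and let $\eps:Z\to(0,\infty)$ be continuous. With a suitable constant $C=C(d,m,p,r)$, put
\[
g_z:=\sum_QP_Q\one_Q,\qquad\kappa:=\max_Q|Q|^{1/p}\|P_Q\|_Q,\qquad\eta:=Cb^{-K}N^{1+1/p}\kappa+\eps .
\]
Each of the following properties can be achieved, for all $z$, by a continuous network $(h_z)$ of degree $r$, size $\lesssim N+bK$ and depth $\lesssim K$, with each $h_z$ compactly supported.
\begin{enumerate}
\item For $p<\infty$: $\|g_z-h_z\|_{L^p(\R^d)}\le\eta(z)$.
\item For $p\le1$: $\|g_z-h_z\|_{H_p(\R^d)}\le\eta(z)$.
\item For $p=\infty$: every $x\in\R^d$ has points $x^\pm$ within distance $\eps(z)$ such that
\[
g_z(x^-)-\eta(z)\le h_z(x)\le g_z(x^+)+\eta(z).
\]
\end{enumerate}
\end{lemma}
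\begin{proof}
We suppress $z$. Let $(u_Q)$ be cutoffs for $(P_Q)$, call $Q$ \emph{active} if $u_Q>0$, and put $G:=\sum_Q\|P_Q\|_Q\one_Q$.

\emph{Step 1: local coordinates.} Define affine maps $A_Q:\R^d\to\R^d$ by
\[
A_Q:=u_Qy_Q+(1-u_Q)A_{\hat Q},
\]
starting from $A_Q=0$ for cubes larger than all active ones. They are continuous in $z$. The linear part of $A_Q$ is a nonnegative multiple of the identity, and it is nonzero as soon as some $R\supset Q$ is active.

Suppose $Q\subset R$ and $u_R=1$. Then $A_Q$ is a convex combination of the maps $y_S$ with $Q\subset S\subset R$, and therefore
\begin{equation}\label{eq:chart}
A_Q(Q)\subset[0,1]^d,\qquad A_Q^{-1}([0,1]^d)\subset\overline R .
\end{equation}
For the second inclusion, note that if $x\notin\overline R$, then some coordinate of $y_S(x)$ is negative for all these $S$, or exceeds $1$ for all of them.

Now put
\[
V_Q:=\sum_{R\supset Q}P_R\circ A_Q^{-1},\qquad V_Q(y)=\sum_\beta V_Q^\beta y^\beta,
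\]
where terms with $P_R=0$ are read as zero. The term of index $R$ is continuous on the open set $\{u_R>0\}$ and vanishes on the open set $\{u_R<1\}$. So $V_Q$ is continuous on $Z$. By \eqref{eq:chart} and the equivalence of norms on $\PP$,
\begin{equation}\label{eq:coef}
|V_Q^\beta|\lesssim\sum_{R\supset Q}\|P_R\|_R .
\end{equation}
If $Q$ is not active, then $A_Q=A_{\hat Q}$ and $V_Q=V_{\hat Q}$. The sums
\begin{equation}\label{eq:tele}
A:=\sum_Q(A_Q-A_{\hat Q})\one_Q,\qquad V^\beta:=\sum_Q(V^\beta_Q-V^\beta_{\hat Q})\one_Q
\end{equation}
thus have continuous, locally $N$-sparse coefficients. At a point $x$ they telescope to $A_Q(x)$ and $V_Q^\beta$, where $Q\ni x$ is smaller than all active cubes. Hence, wherever $G>0$,
\begin{equation}\label{eq:rep}
g=\sum_\beta V^\beta A^\beta,\qquad A\in[0,1]^d,\qquad|V^\beta|\lesssim G,
\end{equation}
with $A^\beta$ denoting the monomial in the coordinates of $A$. By \eqref{eq:coef}, $V_Q\ne V_{\hat Q}$ is possible only if $G>0$ on $Q$.

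\emph{Step 2: a ReLU network.} Let $\ell(z)$ be the smallest side length of an active cube, or $1$ if there is none. It is locally bounded away from zero. Let $\delta(z)>0$ be a continuous function, to be chosen later. Call $x$ \emph{regular} if each of its coordinates has distance at least $\delta$ from $\ell\Z$. The function
\[
\chi_Q:=\rho_1\Big(1-\sum_{i=1}^d\Big[\rho_1\big(1-\tfrac{\ell_Q}\delta y_{Q,i}\big)+\rho_1\big(1-\tfrac{\ell_Q}\delta(1-y_{Q,i})\big)\Big]\Big)
\]
takes values in $[0,1]$ and vanishes outside $Q$. If $Q$ is active, then at regular points
\[
\chi_Q=\one_Q,\qquad\min\{\chi_Q,\rho_1(y_{Q,i})\}=y_{Q,i}\one_Q .
\]
The left-hand sides are continuous networks on architectures that do not depend on $Q$. Each scalar term in \eqref{eq:tele} is a linear combination of the right-hand sides. Substituting, and using Lemma \ref{lem:slots}, we obtain continuous networks $\tilde A$ and $\tilde V^\beta$ of size $\lesssim N$ and bounded depth. They equal $A$ and $V^\beta$ at regular points, and $\tilde V^\beta=0$ wherever $G=0$. Moreover,
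\[
|g|+\sum_\beta|\tilde V^\beta|\le M:=1+\sum_Q\Big(\|P_Q\|_Q+\sum_\beta|V_Q^\beta-V_{\hat Q}^\beta|\Big),
\]
where $M$ is continuous in $z$ and independent of $\delta$.

Multiply each $\tilde V^\beta$ successively by the factors of $\tilde A^\beta$, using $\Pi_M$, and sum over $\beta$. This gives a continuous ReLU network $h^0$ of size $\lesssim N+bK$ and depth $\lesssim K$. By Lemma \ref{lem:mult} and \eqref{eq:rep}, $h^0$ vanishes wherever $G=0$, and
\begin{equation}\label{eq:h0}
|g-h^0|\le M\ \text{ everywhere},\qquad|g-h^0|\lesssim b^{-K}G\ \text{ at regular points}.
\end{equation}

\emph{Step 3: proof of (i).} Let $h^1$ be obtained from $h^0$ by Lemma \ref{lem:repu} with tolerance $\delta$. The error $e:=g-h^1$ vanishes wherever $G=0$, and
\[
|e|\lesssim b^{-K}G+\Theta,\qquad\Theta:=\big(M\one_{\{x\text{ not regular}\}}+\delta\big)\one_{\{G>0\}} .
\]
The points that are not regular occupy a fraction at most $2d\delta/\ell$ of $\{G>0\}$. So the $L^p$ and $L^2$ quasi-norms of $\Theta$ tend to zero with $\delta$, locally uniformly in $z$. Since $\|G\|_{L^p}\le N^{1+1/p}\kappa$, Lemma \ref{lem:small} gives (i) with $h:=h^1$.

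\emph{Step 4: proof of (ii).} The functions
\[
w_Q:=u_Q\one_Q\prod_{S\subsetneq Q}(1-u_S\one_S)
\]
satisfy $\sum_Qw_Q=1-\prod_Q(1-u_Q\one_Q)$, which equals $1$ on $\{G>0\}$. Hence $e=\sum_Qw_Qe$. If $w_Q(x)\ne0$, then $P_S=0$ for all $S\subsetneq Q$ containing $x$. It follows that $G(x)\le\kappa\sum_{R\supset Q}|R|^{-1/p}\lesssim\kappa|Q|^{-1/p}$, and so
\begin{equation}\label{eq:piece}
|Q|^{1/p-1/2}\|w_Qe\|_{L^2}\lesssim b^{-K}\kappa+|Q|^{1/p-1/2}\|\Theta\|_{L^2}.
\end{equation}

From now on $\beta$ runs over the multi-indices of order at most $\lfloor d(1/p-1)\rfloor$. The network $y\mapsto\rho_r(1-\sum_i[\rho_r(y_i)+\rho_r(-y_i)])$ is a nonnegative bump. No nonzero polynomial is orthogonal to all of its shifted dilates supported in $[0,1]^d$. So there are fixed linear combinations $\zeta_\beta$ of these dilates such that $\int\zeta_\beta(y)y^{\beta'}dy$ is $1$ for $\beta'=\beta$ and $0$ otherwise. Define
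\[
\mu_{Q,\beta}:=\frac1{|Q|}\int w_Q\,e\,y_Q^\beta\,dx,\qquad h:=h^1+\sum_\beta\sum_Q\mu_{Q,\beta}\,\zeta_\beta\circ y_Q .
\]
The functions $w_Q$ and $e$ depend continuously on $z$ in $L^\infty(Q)$. So for each $\beta$ the coefficients $\mu_{Q,\beta}$ are continuous and locally $N$-sparse. By Lemma \ref{lem:slots}, $h$ is a continuous network of the required size and depth.

We have $g-h=\sum_Qa_Q$, where $a_Q:=w_Qe-\sum_\beta\mu_{Q,\beta}\,\zeta_\beta\circ y_Q$, and only active cubes contribute. Each $a_Q$ is supported in $\overline Q$, has vanishing moments, and satisfies $\|a_Q\|_{L^2}\lesssim\|w_Qe\|_{L^2}$ by the Cauchy--Schwarz inequality. Theorem \ref{thm:atom} and \eqref{eq:piece} give
\[
\|g-h\|_{H_p}\lesssim N^{1/p}\Big(b^{-K}\kappa+\|\Theta\|_{L^2}\max_{Q\text{ active}}|Q|^{1/p-1/2}\Big).
\]
Choosing $\delta$ by Lemma \ref{lem:small} proves (ii).

\emph{Step 5: proof of (iii).} Choose $\delta$ with $(4d+2)\delta\le\min\{\ell,\eps\}$. Consider the points $x+2i\delta(1,\dots,1)$, $0\le i\le2d$. In each coordinate, at most one of them has distance less than $\delta$ from $\ell\Z$. So at least $d+1$ of them are regular, and the median of the $2d+1$ values of $h^0$ lies between its values at two regular points. Now use \eqref{eq:h0} and $G\le N\kappa$, and apply Lemma \ref{lem:repu} with tolerance $\eps$ to the median.
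\end{proof}

For $p<\infty$, soft thresholding will provide the sparse sums. For $p=\infty$, small coefficients on nested cubes can accumulate, and the tree of cubes has to be taken into account, as in \cite{DPY,IP}. We use a decomposition into rings in the spirit of \cite{CDPX}, arranged so that it is locally sparse.

Let $\mc T_J$ be the finite set of dyadic cubes of level at most $J$ contained in $[-2^J,2^J)^d$. For $Q\subset R$, the \emph{chain} $[Q,R]$ is the set of dyadic cubes $S$ with $Q\subset S\subset R$.

\begin{lemma}[Marking]\label{lem:mark}
Let $N\in\N$ and let $J_0:Z\to\N$ be locally bounded. For each $J$, let $\nu^J_Q:Z\to[0,\infty)$, $Q\in\mc T_J$, be continuous with sum at most $1$. There are integers $J(z)\ge J_0(z)$ and sets $\mc M(z)\subset\mc T:=\mc T_{J(z)}$ of \emph{marked} cubes such that $(\one_{\{Q\in\mc M(z)\}})_Q$ is locally $16N$-sparse. Moreover, let $\nu:=\nu^{J(z)}(z)$, and let $\mc S$ be the set of cubes in $\mc T$ that contain a marked cube. Then:
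\begin{enumerate}
\item every cube in $\mc S\setminus\mc M$ has exactly one child in $\mc S$;
\item if $R\in\mc T\setminus\mc S$, then $\nu\{S\in\mc T:S\subset R\}\le2/N$;
\item if $[Q,R]\subset\mc S\setminus\mc M$, then $\nu\{S\in\mc T:S\subset R\}-\nu\{S\in\mc T:S\subsetneq Q\}\le4/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{lem:small}, applied to $1/J_0$, gives a continuous majorant of $J_0$. Let $J(z)$ be its ceiling. Locally it takes at most two values.

Fix a depth-first order on each $\mc T_J$, so that every cube is followed immediately by its proper subcubes. In this order, lay out adjacent closed intervals of lengths $\nu^J_Q+1/\#\mc T_J$. They fill an interval $[0,W]$ with $W\le2$. For $0\le k\le N$, let $Q_k$ be the first cube whose interval contains $kW/N$. Mark every $Q_k$. For $k<N$, also mark the smallest cube of $\mc T_J$ containing $Q_k\cup Q_{k+1}$, if there is one.

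For fixed $J$ the lengths are positive and continuous, so each $Q_k$ locally takes at most two values. The number of cubes marked near a given point is therefore at most $2(2(N+1)+4N)\le16N$.

A cube of $\mc T$ lies in $\mc S$ exactly when it contains some $Q_k$. Let $R\in\mc S\setminus\mc M$. The indices $k$ with $Q_k\subset R$ are consecutive, and these $Q_k$ are proper subcubes of $R$. If they did not all lie in one child, then some $Q_k$ and $Q_{k+1}$ would lie in different children, and $R$ would be marked. This proves (i).

A block of consecutive cubes none of which is a $Q_k$ has total length at most $W/N$. This gives (ii). In (iii), applying (i) along the chain shows that every $Q_k\subset R$ is a proper subcube of $Q$. So the difference in (iii) is the mass of at most two such blocks.
\end{proof}

\begin{lemma}[Direct Estimates]\label{lem:direct}
Part (ii) of Theorem \ref{thm:main} holds. Moreover, in both settings and for each $N\in\N$, there is a continuous network on $\mc U$ of size $\lesssim N$ and depth $\lesssim1$ with $\sup_{f\in\mc U}\|f-h_f\|_X\lesssim N^{-\gamma}$.
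\end{lemma}
\begin{proof}
In each case we construct a continuous, locally $CN$-sparse family $(P_Q)$ with $\kappa\lesssim1$ on $\mc U$. We then apply Lemma \ref{lem:pp} with
\begin{equation}\label{eq:choice}
b=2N,\qquad K=\lceil\gamma+1+1/p\rceil,\qquad\eps\le N^{-\gamma}.
\end{equation}
This gives size $\lesssim N$, bounded depth and $\eta\lesssim N^{-\gamma}$. Note that a wavelet sum $\sum a_\lambda\psi_\lambda$ with continuous, locally $CN$-sparse coefficients splits into such a family of polynomial pieces, with a larger $C$ and with $\kappa\lesssim\max|a_\lambda|$.

\emph{Case 1: setting (H), $p<\infty$.} We work on $Z=X$. By Lemma \ref{lem:cubes}(i), only finitely many $|c_\lambda(f)|$ exceed any positive number. Let $c^*(f)$ be the $2N$-th largest of them. It is continuous in $f$. Put
\[
t(f):=c^*(f)+2^{-N}N^{-1/p},\qquad a_\lambda:=\sgn(c_\lambda)(|c_\lambda|-t)_+,\qquad g_f:=\sum_\lambda a_\lambda\psi_\lambda .
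\]
The functionals $c_\lambda$ are equicontinuous. So near $f$, only the indices with $|c_\lambda(f)|>c^*(f)$ can have $a_\lambda\ne0$, and $(a_\lambda)$ is locally $2N$-sparse.

We bound the error by Temlyakov's argument for greedy bases \cite{Tem}. Let $\#\Gamma\le N$. Since $|c_\lambda-a_\lambda|=\min\{|c_\lambda|,t\}$, Lemma \ref{lem:cubes}(i) gives $\|c-a\|_*\lesssim\|c\one_{\Gamma^c}\|_*+tN^{1/p}$. At least $N$ of the $2N$ largest coefficients lie outside $\Gamma$, so the same lemma gives $c^*N^{1/p}\lesssim\|c\one_{\Gamma^c}\|_*$. By Theorem \ref{thm:char}, $\inf_\Gamma\|c\one_{\Gamma^c}\|_*\lesssim\sigma_N(f)_X$. Therefore
\[
\|f-g_f\|_X\lesssim\sigma_N(f)_X+2^{-N},\qquad\kappa\lesssim\|f\|_X .
\]
Apply Lemma \ref{lem:pp}(i) if $p>1$, and Lemma \ref{lem:pp}(ii) if $p\le1$. The choice $b=2$, $K=2N$, $\eps=2^{-N}$ proves Theorem \ref{thm:main}(ii). The choice \eqref{eq:choice}, together with \eqref{eq:jackson}, proves the estimate on $\mc U$.

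\emph{Case 2: setting (L), $p<\infty$.} From now on $Z=\mc U$. With the notation of Lemma \ref{lem:local}, put
\[
t:=N^{-1/s},\qquad P_Q:=\Big(1-\frac t{\max\{t,c_Q\}}\Big)D_Q .
\]
These maps are continuous and $\kappa\lesssim1$. By \eqref{eq:exp} and Lemma \ref{lem:cubes}(ii), $\|f-g_f\|_{L^p(\Omega)}\lesssim t^{1-s/p}=N^{-\gamma}$.

To check local sparsity, fix $f\in\mc U$. By \eqref{eq:stab},
\[
c_Q(f')\lesssim\|f\|_{L^p(5\hat Q\cap\Omega)}+\|f-f'\|_{L^p(\Omega)} .
\]
Since $p<\infty$, the first term exceeds a given positive number for only finitely many admissible cubes. So $c_Q<t$ on one neighborhood of $f$, for all $Q$ outside a finite set. After shrinking the neighborhood, the same holds for each remaining cube with $c_Q(f)<t$. By \eqref{eq:exp}, there are $\lesssim t^{-s}=N$ cubes with $c_Q(f)\ge t$. Lemma \ref{lem:pp}(i) completes this case.

\emph{Case 3: setting (H), $p=\infty$.} Here $\gamma=1/s$. For every sequence $c$ and every dyadic cube $S$,
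\begin{equation}\label{eq:carl}
\sum_{Q_\lambda\subset S}|c_\lambda|^2|Q_\lambda|\lesssim|S|\Big(\sum_{Q_\lambda\subset S}|c_\lambda|^s\Big)^{2/s}.
\end{equation}
This is immediate for $s\le2$. For $s>2$ it follows from H\"older's inequality, since $\sum_{Q\subset S}|Q|^u\lesssim|S|^u$ for fixed $u>1$.

By \eqref{eq:carl}, $\|(c_\lambda(f))_{Q_\lambda\notin\mc T_J}\|_*$ decreases to zero as $J\to\infty$. It is continuous in $f$. So the least $J=J_0(f)$ for which it is below $N^{-\gamma}$ is locally bounded. Choose $C_0$ with $\|c(f)\|_{\ell^s}^s\le C_0$ on $\mc U$, and apply Lemma \ref{lem:mark} with $\nu^J_Q:=C_0^{-1}\sum_{Q_\lambda=Q}|c_\lambda|^s$. Let $(u_Q)$ be cutoffs for the marking, and put $g_f:=\sum_\lambda u_{Q_\lambda}c_\lambda\psi_\lambda$.

The coefficients of $f-g_f$ are bounded by $|c_\lambda|$ and vanish on marked cubes. To obtain $\|f-g_f\|_X\lesssim N^{-\gamma}$, it therefore suffices to show that, for every dyadic $R$,
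\[
\sum_{Q_\lambda\subset R,\ Q_\lambda\in\mc T\setminus\mc M}|c_\lambda|^2|Q_\lambda|\lesssim N^{-2/s}|R| .
\]
Group the cubes of $\mc T\setminus\mc S$ inside $R$ under the maximal ones among them. These are disjoint, so Lemma \ref{lem:mark}(ii) and \eqref{eq:carl} bound this part of the sum. A cube $Q\in\mc S\setminus\mc M$ has $\nu_Q\le4/N$ by Lemma \ref{lem:mark}(iii), and it has a child outside $\mc S$ by Lemma \ref{lem:mark}(i). Children chosen in this way for different $Q$ are disjoint, because a cube of $\mc T\setminus\mc S$ contains no cube of $\mc S$. Hence the volumes of these $Q\subset R$ add up to at most $2^d|R|$, which bounds the rest of the sum.

Finally, the Lipschitz constant of $g_f$ is locally bounded in $f$. For a small enough continuous $\eps$, Lemma \ref{lem:pp}(iii) gives $\|g_f-h_f\|_{L^\infty}\lesssim N^{-\gamma}$, and hence the same bound in $\BMO$.

\emph{Case 4: setting (L), $p=\infty$.} Again $\gamma=1/s$, and now $c_Q=\|D_Q\|_Q$. For a chain $\mc C$ put $c(\mc C):=\sum_{Q\in\mc C}c_Q$. A chain has at most one cube on each level. If no two of the chains $\mc C_i$ have a cube in common, it follows that
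\begin{equation}\label{eq:chains}
\sum_ic(\mc C_i)^s\le\|c\|^s_{\ell^{\min\{1,s\}}(\ell^s)}\le\|c\|^s_{\ell^q(\ell^\tau)}\le C_0\quad\text{on }\mc U .
\end{equation}
The first step is Minkowski's inequality for $s\ge1$ and subadditivity for $s<1$. The second uses $q\le\min\{1,s\}$ and $\tau\le s$.

For $Q\in\mc T_J$, let $\Var(Q)$ be the maximum of $\sum_ic(\mc C_i)^s$ over such families of chains in $\{S\in\mc T_J:S\subset Q\}$. Define
\[
\nu_Q^J:=C_0^{-1}\Big(\Var(Q)-\sum_{Q'\in\mc T_J\text{ child of }Q}\Var(Q')\Big).
\]
These functions are continuous and nonnegative, and by \eqref{eq:chains} their sum is at most $1$. Let $J_0(f)$ be the least $J\in\N$ such that, for $x,y\in\Omega$,
\begin{equation}\label{eq:J}
|f(x)-f(y)|\le N^{-\gamma}\ \text{ if }|x-y|\le2^{2-J},\qquad|f(y)|\le N^{-\gamma}\ \text{ if }|y|\ge2^J-3 .
\end{equation}
By Theorem \ref{thm:classical}(iii), some $J$ satisfies \eqref{eq:J} with half the tolerance. It then satisfies \eqref{eq:J} near $f$, so $J_0$ is locally bounded. Apply Lemma \ref{lem:mark} and write $J=J(f)$.

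We claim that
\begin{equation}\label{eq:unmarked}
c(\mc C)\lesssim N^{-\gamma}\quad\text{for every chain }\mc C\subset\mc T\setminus\mc M .
\end{equation}
Split $\mc C$ into its part outside $\mc S$ and its part inside $\mc S$. Both parts are chains or empty. If $R'$ is the largest cube of the first part, the $s$-th power of the sum over this part is at most $\Var(R')$. By Lemma \ref{lem:mark}(ii), this is at most $2C_0/N$. For the second part $[Q,R]$, Lemma \ref{lem:mark}(iii) gives
\[
c([Q,R])^s\le\Var(R)-\sum_{Q'\text{ child of }Q}\Var(Q')\le4C_0/N .
\]
This proves \eqref{eq:unmarked}.

Let $(u_Q)$ be cutoffs for the marking. Put $T_Q:=\sum_{R\supset Q}D_R$. This equals $\pi_{Q'}$ for the smallest admissible $Q'\supset Q$, and it is zero if there is no such cube. Starting from $\tilde T_Q=0$ for large cubes, define
\[
\tilde T_Q:=u_QT_Q+(1-u_Q)\tilde T_{\hat Q},\qquad P_Q:=\tilde T_Q-\tilde T_{\hat Q}=u_Q(T_Q-\tilde T_{\hat Q}).
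\]
The family $(P_Q)$ is continuous and locally $16N$-sparse, and $\kappa\lesssim\|f\|_{L^\infty}\lesssim1$ by \eqref{eq:stab}. The value $g_f(x')$ is a convex combination of values $T_S(x')$. Here $S\ni x'$ is contained in the smallest marked cube containing $x'$, or is unrestricted if there is no such marked cube.

Let $x\in\Omega$ and $|x-x'|\le2^{-J}$. We show that each of these values is within $CN^{-\gamma}$ of $f(x)$.
\begin{itemize}
\item Suppose $x'\notin[-2^J,2^J)^d$. By \eqref{eq:J}, $|f|\le N^{-\gamma}$ at $x$ and on $Q^*$ for every admissible $Q\ni x'$. Use \eqref{eq:stab} with $P=0$.
\item Otherwise, let $S_J\in\mc T$ be the cube of level $J$ containing $x'$. It is admissible. If $S\subset S_J$, then $T_S=\pi_Q$ for an admissible $Q$ with $x'\in Q\subset S_J$, and $Q^*$ lies within $2^{2-J}$ of $x$. Use \eqref{eq:J}, and \eqref{eq:stab} with the constant $P=f(x)$.
\item If $S\supsetneq S_J$, then $T_{S_J}-T_S=\sum_{S_J\subset R\subsetneq S}D_R$. The cubes of nonnegative level in this sum form a chain in $\mc T\setminus\mc M$. Use \eqref{eq:unmarked} and the previous item.
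\end{itemize}
Thus $|g_f(x')-f(x)|\lesssim N^{-\gamma}$. By Lemma \ref{lem:small} we may take $\eps(f)\le2^{-J(f)}$ in Lemma \ref{lem:pp}(iii). This gives $|h_f(x)-f(x)|\lesssim N^{-\gamma}$ on $\Omega$.
\end{proof}

The lower bound rests on the fact that $n$ weights cannot specify many more than $n$ locations among arbitrarily many candidates. Siegel \cite{SiegelInt} used this count for interpolation at irregularly spaced points. We adapt it to our norms by random sampling.

\begin{lemma}[Lower Estimates]\label{lem:lower}
In both settings, $E_n^r(\mc U)_X\gtrsim n^{-\gamma}$.
\end{lemma}
\begin{proof}
Let $\phi$ be one of the mother wavelets in (H), and a nonzero smooth bump in (L). Let $Y$ be a cube containing its support. For any $M$, choose functions
\[
\phi_i:=\ell_i^{-d/p}\phi\big((\cdot-x_i)/\ell_i\big),\qquad\ell_i=2^{-j_i}\le1,\quad x_i\in\ell_i\Z^d,\quad1\le i\le M,
\]
such that the cubes $Y_i:=x_i+\ell_iY$ are disjoint and, in (L), contained in $\Omega$. Take all levels $j_i$ equal if $q\le\tau$, and all different if $q>\tau$. Then $f_I:=\sum_{i\in I}\phi_i$ satisfies
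\begin{equation}\label{eq:bumps}
\|f_I\|_B\lesssim(\#I)^{1/s},
\end{equation}
uniformly in $M$. In (H) this is Theorem \ref{thm:char}. In (L), a sum $F_j$ of $k_j$ bumps of level $j$ satisfies $\|F_j\|_{L^\tau}\lesssim k_j^{1/\tau}2^{-j\alpha}$ and $\omega_m(F_j,t)_\tau\lesssim k_j^{1/\tau}2^{-j\alpha}\min\{1,2^jt\}^m$. Hence
\[
2^{l\alpha}\omega_m(F_j,2^{-l})_\tau\lesssim k_j^{1/\tau}2^{-|j-l|\min\{\alpha,m-\alpha\}} .
\]
Summation gives $\|f_I\|_B\lesssim\|(k_j^{1/\tau})_j\|_{\ell^q}$, which is \eqref{eq:bumps}.

Choose $a>0$ and balls $Y',Y''\subset Y$ with $\phi(y')-\phi(y'')>2a$ on $Y'\times Y''$. Let $(y',y'')$ be uniformly distributed on this set. For a continuous function $e\in X$ of polynomial growth, put
\[
\Delta_ie:=\ell_i^{d/p}\big(e(x_i+\ell_iy')-e(x_i+\ell_iy'')\big).
\]
Call $i$ \emph{bad for $e$} if $|\Delta_ie|\ge a$ has probability greater than $1/4$. Suppose $i$ is bad. By Markov's inequality, $\int_{Y_i}|e|^p\gtrsim1$ if $p<\infty$, and the mean oscillation of $e$ on $Y_i$ is $\gtrsim1$ if $p=\infty$. Also $\|e\|_{L^p}\lesssim\|e\|_{H_p}$, since $|e|$ is dominated by its maximal function. So there is $c_0>0$, independent of $n$ and $M$, such that at most $n$ indices are bad whenever $\|e\|_X\le c_0n^{1/p}$.

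Assume that for every $I$ with $\#I=6n$ there is $h_I\in\Sigma_n^r$ with $\|f_I-h_I\|_X\le c_0n^{1/p}$. If $i$ is not bad for $f_I-h_I$, the test $\Delta_ih_I>a$ decides correctly whether $i\in I$, with probability at least $3/4$. Draw $M$ independent pairs $(y',y'')$. By Hoeffding's inequality, the majority vote fails with probability at most $\exp(-M/8)$. There are at most $M^{6n+1}$ pairs $(I,i)$. So for large $M$, one sample makes the vote correct for all $I$ and all $i$ that are not bad.

This sample defines $M^2$ tests, which by Lemma \ref{lem:sign} have at most $C_nM^{4n}$ outcome vectors. The vector of $h_I$ determines a set that differs from $I$ in at most $n$ elements. At most $2^{7n}(M+1)^n$ sets of cardinality $6n$ are this close to a given set. Hence
\[
\binom M{6n}\le C_n2^{7n}M^{4n}(M+1)^n,
\]
which is false for large $M$. So $E(f_I,\Sigma_n^r)_X\ge c_0n^{1/p}$ for some $I$ with $\#I=6n$. Normalizing by \eqref{eq:bumps} proves the lemma.
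\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) is contained in Lemma \ref{lem:direct}. For (i), apply that lemma with $N=\lfloor n/C\rfloor$, and use the zero network if $n<C$. With Lemma \ref{lem:lower}, this gives $n^{-\gamma}\lesssim E_n^r(\mc U)_X\le\delta^r_n(\mc U)_X\lesssim n^{-\gamma}$.
\end{proof}

We can now state the counterpart of \cite[Theorem 4.3]{AN}. It holds for ReLU and RePU networks alike.

\begin{theorem}[Direct Embeddings]\label{thm:emb}
In settings (H) and (L), for all $r\in\N$, $0<\vartheta<1$ and $0<\bar q\le\infty$,
\[
B\hookrightarrow A^\gamma_\infty(X,\Sigma^r),\qquad(X,B)_{\vartheta,\bar q}\hookrightarrow A^{\vartheta\gamma}_{\bar q}(X,\Sigma^r).
\]
The first embedding fails for every exponent larger than $\gamma$. In (H) with $p<\infty$, it improves to $B\hookrightarrow A^\gamma_s(H_p(\R^d),\Sigma^r)$.
\end{theorem}
\begin{proof}
The first embedding and its sharpness follow from Theorem \ref{thm:main}(i), because $\Sigma_n^r$ is invariant under multiplication by scalars. If $f=f_0+f_1$, then $E(f,\Sigma_n^r)_X\lesssim\|f_0\|_X+n^{-\gamma}\|f_1\|_B$. So the error is bounded by a multiple of the $K$-functional of $(X,B)$ at $n^{-\gamma}$, which gives the second embedding.

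For the last claim, apply Theorem \ref{thm:main}(ii) to $f/\|f\|_X$. This gives $E(f,\Sigma^r_{CN})_X\lesssim\sigma_N(f)_X+2^{-N}\|f\|_X$. Let $(c_k^*)$ be the decreasing rearrangement of $(|c_\lambda(f)|)$, and let $u:=\min\{1,p\}$. By Lemma \ref{lem:cubes}(i),
\[
\sigma_{2^k}(f)_X^u\lesssim\sum_{l\ge k}\big(2^{l/p}c^*_{2^l}\big)^u .
\]
The discrete Hardy inequality yields $\sum_k(2^{k\gamma}\sigma_{2^k}(f)_X)^s\lesssim\sum_l2^l(c^*_{2^l})^s\lesssim\|f\|_B^s$.
\end{proof}

\begin{remark}[Limits of the Result]\label{rem:sharp}\leavevmode
\begin{enumerate}
\item The conditions on $q$ cannot be relaxed. For $q\ge p$, the proof of Lemma \ref{lem:lower} shows that the worst-case error does not tend to zero. For $p=\infty$ and $q>1$, the space $B$ is not contained in $L^\infty$, and $\BMO$ in setting (H) is the substitute.
\item Continuity cannot be strengthened to uniform continuity. The set $\mc U$ is bounded and star-shaped, so a uniformly continuous parameter map is bounded on it. The realizations are then uniformly bounded and equicontinuous on compact sets. Such functions cannot follow a single normalized bump $\phi_i$ as $\ell_i\to0$, so the worst-case error is $\gtrsim1$ for every $n$.
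\item On $\Omega=\R^d$, smoothness above the critical line does not improve the rate beyond $1/\tau-1/p$. Indeed, in Lemma \ref{lem:lower} we may then take all $\ell_i=1$, and \eqref{eq:bumps} holds with $s=\tau$ for every $\alpha$ and $q$. The rate $\alpha/d$ stated above the line in \cite{AN} therefore needs an additional assumption, such as boundedness of $\Omega$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AN} M. Ali and A. Nouy, \emph{Approximation of smoothness classes by deep rectifier networks}, SIAM J. Numer. Anal. 59 (2021); arXiv:2007.15645.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).
\bibitem{CDF} A. Cohen, I. Daubechies and J.-C. Feauveau, \emph{Biorthogonal bases of compactly supported wavelets}, Comm. Pure Appl. Math. 45 (1992).
\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu, \emph{Nonlinear approximation and the space $BV(\R^2)$}, Amer. J. Math. 121 (1999).
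\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989).
\bibitem{DKLT} R. DeVore, G. Kyriazis, D. Leviatan and V. Tikhomirov, \emph{Wavelet compression and nonlinear $n$-widths}, Adv. Comput. Math. 1 (1993).
\bibitem{DPY} R. DeVore, P. Petrushev and X. M. Yu, \emph{Nonlinear wavelet approximation in the space $C(\R^d)$}, in Progress in Approximation Theory, Springer, 1992.
\bibitem{DP} R. DeVore and V. Popov, \emph{Interpolation of Besov spaces}, Trans. Amer. Math. Soc. 305 (1988).
\bibitem{DS} R. DeVore and R. Sharpley, \emph{Besov spaces on domains in $\R^d$}, Trans. Amer. Math. Soc. 335 (1993).
\bibitem{DT} D. Dung and V. Q. Thanh, \emph{On nonlinear $n$-widths}, Proc. Amer. Math. Soc. 124 (1996).
\bibitem{FJ} M. Frazier and B. Jawerth, \emph{A discrete transform and decompositions of distribution spaces}, J. Funct. Anal. 93 (1990).
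\bibitem{GJ} P. Goldberg and M. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995).
\bibitem{Gra} L. Grafakos, \emph{Modern Fourier Analysis}, 3rd ed., Springer, 2014.
\bibitem{GKNV} R. Gribonval, G. Kutyniok, M. Nielsen and F. Voigtlaender, \emph{Approximation spaces of deep neural networks}, Constr. Approx. 55 (2022).
\bibitem{HS} M. Hansen and W. Sickel, \emph{Best $m$-term approximation and Lizorkin--Triebel spaces}, J. Approx. Theory 163 (2011).
\bibitem{IP} K. Ivanov and P. Petrushev, \emph{Nonlinear wavelet approximation in BMO}, Constr. Approx. 57 (2023).
\bibitem{Kyr} G. Kyriazis, \emph{Decomposition systems for function spaces}, Studia Math. 157 (2003).
\bibitem{Lu} J. Lu, Z. Shen, H. Yang and S. Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal. 53 (2021).
\bibitem{Nagler} T. Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.
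\bibitem{PV} P. Petersen and F. Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks 108 (2018).
\bibitem{ST} W. Sickel and H. Triebel, \emph{H\"older inequalities and sharp embeddings in function spaces of $B^s_{pq}$ and $F^s_{pq}$ type}, Z. Anal. Anwend. 14 (1995).
\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res. 24 (2023).
\bibitem{SiegelInt} J. W. Siegel, \emph{Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data}, arXiv:2302.00834.
\bibitem{Tem} V. N. Temlyakov, \emph{The best $m$-term approximation and greedy algorithms}, Adv. Comput. Math. 8 (1998).
\bibitem{Warren} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{Yang} Y. Yang, \emph{On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks}, arXiv:2409.00901.
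\bibitem{Yar} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017).
\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk, \emph{The phase diagram of approximation rates for deep neural networks}, NeurIPS 2020; arXiv:1906.09477.
\end{thebibliography}

\end{document}
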